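# Asymptotic sufficiency of short-time periodograms for Gaussian locally stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a locally stationary time series of length $T$ can be replaced by its short-time periodogram without loss of information. The series is centred and Gaussian, and its transfer function has Hölder smoothness $\sigma$ and is bounded away from zero. For disjoint untapered segments of length $N$, with $N$ and $T/N$ tending to infinity, we find the exact order of Le Cam's insufficiency. It tends to zero if and only if $T^{3/(2\sigma+2)}\ll N\ll T^{\sigma/(\sigma+1)}$, which requires $\sigma>3/2$. On disjoint segments no symmetric taper improves this order, and the Hanning-tapered ordinates at the Fourier frequencies are never asymptotically sufficient. In contrast, an arbitrarily small fixed fraction of overlap, with smooth tapers whose squares add up to one, gives asymptotic sufficiency for every $\sigma>1$ at $N\asymp\sqrt T$.

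## 1 Introduction

Many methods for estimating a time-varying spectrum start by cutting the series into segments and computing a periodogram on each. The wavelet estimator of von Sachs and Schneider [11] is an example, as is the block Whittle estimator of Dahlhaus [4]. In [11] a collocation transform makes the passage from the periodogram to the wavelet coefficients invertible. The preceding step, from the series to the periodogram, discards all Fourier phases. Its parameters are the segment length $N$, the shift $S$ and the taper, and they are usually chosen to control the bias and variance of one estimator. Neumann and von Sachs [9] avoid this choice by not segmenting at all.

Here we ask which choices keep *all* the information. That is, when is the short-time periodogram asymptotically sufficient? We measure the loss by the insufficiency of Le Cam [7]. It is small if one can generate, from the periodogram alone, a series that has the same periodogram and nearly the law of the data. In that case the posterior given the periodogram is close to the full posterior, for every prior.

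We consider centred Gaussian processes with a $\sigma$-Hölder transfer function bounded away from zero, and let $N\to\infty$ and $T/N\to\infty$. Put $m=T^{1/(2\sigma+2)}$. For disjoint untapered segments we show that the insufficiency has exact order
$$\min\Big\{1,\ \Big(\frac{m^3}{N}+\frac{m^4N^2}{T^2}\Big)^{1/2}\Big\}. \tag{1.1}$$
The formula can be read as follows. The spectrum has about $m^2$ parameters at the limit of resolution. For each of them a fraction $m/N$ of the information is lost at the cuts between segments. A further fraction $(mN/T)^2$ is lost because a periodogram does not see the direction of time within a segment. Both losses can be made small only if $\sigma>3/2$.

The lower bound in (1.1) holds for every statistic that is blind to the sign and orientation of each segment, so symmetric tapers do not help. The Hanning taper on disjoint segments even loses a fixed fraction of the information. Tapering *combined* with overlap does help, and gives asymptotic sufficiency for all $\sigma>1$.

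The closest earlier results concern asymptotic equivalence. Golubev, Nussbaum and Zhou [6] showed that a stationary Gaussian series of Sobolev smoothness above $1/2$ is equivalent to a model with independent observations; see also the contiguity theorem in [3]. Butucea, Meister and Rohde [2] proved equivalence of sufficiently smooth locally stationary Gaussian series and bivariate white noise. They reduce the data to quadratic forms whitened by a randomized pilot estimate. These results do not say whether the short-time periodogram carries the information, or how the answer depends on $N$.

From [6] we take the comparison of Toeplitz and circulant matrices after localization, and the idea of splitting the sample across gaps. Generating series with a prescribed periodogram is the method of surrogate data [13]. Inserting an estimate into a conditional law is also the principle of approximate co-sufficient sampling [1].

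Section 2 recalls insufficiency, and Section 3 describes the processes and the segmentations. Section 4 constructs the surrogate series, proves the lower bounds and ends with the main result, Theorem 4.8. Section 5 applies it to the designs of [11].

## 2 Insufficiency of a statistic

For a signed measure, $\|\cdot\|$ is the total variation norm. For a matrix it is the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $a\ll b$ for $a/b\to0$, and $P_0=\mathcal N(0,\mathrm{Id})$.

Let $\mathcal P$ be a family of laws on $\mathbb R^T$, and let $Y$ be a statistic with law $P^Y$ under $P$. A *reconstruction* from $Y$ is a Markov kernel $\kappa$ such that $\kappa(\cdot\,|\,y)$ is carried by $\{x:Y(x)=y\}$, almost surely under each $P^Y$.

**Definition 2.1:** *The insufficiency of $Y$ is*
$$\eta(Y)=\inf_\kappa\ \sup_{P\in\mathcal P}\|P-\kappa P^Y\|,$$
*where $\kappa$ runs over all reconstructions. We call $Y$ asymptotically sufficient if $\eta(Y)\to0$ as $T\to\infty$.*

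We have $\|P-\kappa P^Y\|=\mathsf E_P\|P(\cdot|Y)-\kappa(\cdot|Y)\|$. Moreover, for every finite measure $Q$,
$$\|P-\kappa P^Y\|\le\|Q-\kappa Q^Y\|+2\|P-Q\|. \tag{2.1}$$
So, up to a constant factor, $\eta(Y)$ is the distance from $\mathcal P$ to the families for which $Y$ is exactly sufficient, as in [7].

We use two standard Gaussian bounds. Let the eigenvalues of $\Sigma$ lie between two positive constants. The formula for the Kullback–Leibler divergence and Pinsker's inequality give
$$\|\mathcal N(0,\Sigma)-\mathcal N(0,\Sigma')\|\le C\|\Sigma-\Sigma'\|_F. \tag{2.2}$$
Next let $Z\sim\mathcal N(0,\Sigma)$ and $\xi=\frac12(Z^\top RZ-\operatorname{tr}R\Sigma)+z^\top Z$, with $R$ symmetric. Diagonalization gives
$$\mathsf E\xi^2\le C(\|R\|_F^2+|z|^2),\qquad \log\mathsf Ee^{\xi}\le C(\|R\|_F^2+|z|^2)\quad\text{if }\|R\|\le c. \tag{2.3}$$

## 3 Locally stationary processes and short-time periodograms

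Let $\mathbb T=\mathbb R/\mathbb Z$. The $C^\sigma$ norm on $[0,1]\times\mathbb T$ is the maximum of the supremum norms of the partial derivatives of order less than $\sigma$ and of the $(\sigma+1-\lceil\sigma\rceil)$-Hölder constants of the highest of them. Our model is that of [4] and [11].

**Definition 3.1:** *For $\sigma>0$ and $K>1$, the family $\mathcal P=\mathcal P_T(\sigma,K)$ consists of the centred Gaussian laws of $(X_1,\dots,X_T)$ with covariances*
$$\Gamma_{ts}=\int_{\mathbb T}A^o_{t}(\lambda)\overline{A^o_{s}(\lambda)}\,e^{2\pi i\lambda(t-s)}\,d\lambda,$$
*where, for some function $A$,*
$$\sup_{t,\lambda}|A^o_t(\lambda)-A(t/T,\lambda)|\le K/T,\qquad\|A\|_{C^\sigma}\le K,\qquad|A|\ge1/K,$$
*and replacing $\lambda$ by $-\lambda$ conjugates $A^o_t$ and $A$. The evolutionary spectrum is $f=|A|^2$.*

All these spectra lie in the convex, $L_2$-closed set $\mathcal F$ of real functions, even in $\lambda$, with $f\ge K^{-2}$ and $\|f\|_{C^\sigma}\le K'$, for a suitable $K'=K'(\sigma,K)$.

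Let $T=S(M-1)+N$ with $S\le N$. The segments are $B_i=(i-1)S+\{1,\dots,N\}$, $1\le i\le M$. A taper $h_i:\{1,\dots,T\}\to[0,1]$ vanishes outside $B_i$. Omitting known normalizing factors, the short-time periodogram is the array
$$I_N=\Big(\Big|\sum_{t\in B_j}h_j(t)X_t\,e^{-2\pi ikt/N}\Big|^2\Big)_{1\le j\le M,\ 0\le k<N}.$$
We consider three segmentations.

**(S1)** Disjoint and untapered: $S=N$ and $h_i=\mathbb 1_{B_i}$. Here we put $q=1$.

**(S2)** Overlapping and tapered: for a fixed integer $q$,
$$N\le qS,\qquad\sum_ih_i(t)^2=1,\qquad|h_i(t+1)-h_i(t)|\le q/N,\qquad\sum_th_i(t)^2\ge N/q.$$

**(S3)** Disjoint and tapered: $S=N$, and the points $s=0,\dots,N-1$ of each segment have the Hanning weights $\frac12(1-\cos(2\pi s/N))$.

**Remark 3.2** The identity in (S2) is the tight frame condition of [5]. For an example, fix a small $\epsilon>0$ and let the overlap $\Delta=N-S$ satisfy $\epsilon N\le\Delta\le N/2$. At the $j$-th point common to $B_i$ and $B_{i+1}$, let $h_i$ and $h_{i+1}$ be the cosine and sine of $\pi j/(2\Delta+2)$. Give all other points weight one. For $\Delta\sim\epsilon N$ there are about $T/(2-2\epsilon)$ distinct ordinates, so the data are still nearly halved.

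From now on $N\to\infty$, $T/N\to\infty$, and $T$ is large. Positive constants $c,C$ depend only on $\sigma,K,q$. We put
$$m=T^{1/(2\sigma+2)},\qquad\rho_1^2=\frac{m^3}N+\frac{m^4N^2}{T^2},\qquad\rho_2^2=\frac{m^4}{N^2}+\frac{m^4N^2}{T^2},$$
and write $\rho=\rho_1$ under (S1) and $\rho=\rho_2$ under (S2).

## 4 The information in the short-time periodogram

In Sections 4.1–4.4 we assume $\sigma>1$ and put
$$\zeta^2=m^{-2(\sigma-1)^2/\sigma}+T^{-1}\log T.$$
Note that $T^{(1-\sigma)/2}\le m^{1-\sigma}\le\zeta\to0$.

### 4.1 The covariance matrix and its inverse

Let $\phi,\psi$ range over a fixed ball of $C^\sigma$, and let both be conjugated by $\lambda\mapsto-\lambda$. The coefficients $c_\phi(u,k)=\int\phi(u,\lambda)e^{2\pi i\lambda k}d\lambda$ are then real. By Jackson's theorem,
$$\sum_{|k|\ge n}c_\phi(u,k)^2\le Cn^{-2\sigma},\qquad|c_\phi(u,k)|\le C(1+|k|)^{-\sigma}. \tag{4.1}$$
Put $d(\phi)=1+m^\sigma\|\phi\|_2$. Approximate $\phi$ by its Taylor polynomials on squares of side $1/\lceil m\rceil$, and use the equivalence of norms on polynomials. This gives
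$$\|\phi\|_\infty+\|\nabla\phi\|_2\le C(m\|\phi\|_2+m^{1-\sigma})=Cm^{1-\sigma}d(\phi). \tag{4.2}$$

Let $\mathbf L(\phi)$ be the matrix with entries $c_\phi(t/T,t-r)$, for $1\le t\le T$ and $r\in\mathbb Z$. Its columns $1\le r\le T$ form $L(\phi)$, and the remaining columns form $V(\phi)$. For real $\phi$ put $G(\phi)=\frac12(L(\phi)+L(\phi)^\top)$. By (4.1) and Schur's test, these matrices have bounded operator norm, also after any of their entries are deleted.

**Lemma 4.1:** $\ \|\mathbf L(\phi)\mathbf L(\psi)^\top-L(\phi\bar\psi)\|_F\le C\zeta$.

**Proof:** Delete from $\mathbf L(\phi)$ and $\mathbf L(\psi)$ the entries with $|t-r|>\sqrt T/2$. By (4.1), this changes each factor by at most $CT^{(1-\sigma)/2}$ in Frobenius norm. Afterwards the product vanishes for $|t-s|>\sqrt T$. So this part of the original product has Frobenius norm at most $C\zeta$. The same holds for $L(\phi\bar\psi)$, by (4.1).

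By Parseval's identity, the $(t,s)$ entry of the product is
$$\int\phi(t/T,\lambda)\overline{\psi(s/T,\lambda)}e^{2\pi i\lambda(t-s)}d\lambda.$$
The entry of the difference is therefore $\int_{t/T}^{s/T}\chi_{t,v}(t-s)\,dv$, where $\chi_{t,v}(k)$ are the Fourier coefficients of $\phi(t/T,\cdot)\overline{\partial_u\psi(v,\cdot)}$. This function is bounded in $C^{\sigma-1}$. For fixed $t$, the squares of the entries with $n\le|t-s|<2n$ thus add up to at most
$$\frac{2n}T\int_{|v-t/T|\le2n/T}\ \sum_{|k|\ge n}|\chi_{t,v}(k)|^2\,dv\le CT^{-2}n^{4-2\sigma}.$$
Summing over $t$ and over dyadic $n\le\sqrt T$ gives at most $C(T^{1-\sigma}+T^{-1}\log T)$. ■

**Corollary 4.2:** *Let $f,g\in\mathcal F$.*

*(i) We have $c\,\mathrm{Id}\le G(f)\le C\,\mathrm{Id}$. The covariance matrix of any law in $\mathcal P$ with spectrum $f$ satisfies $\|\Gamma-G(f)\|_F\le C\zeta$.*

*(ii) Put $\Lambda_f=G(f)^{-1}$ and $E_f=\Lambda_f-G(1/f)$. Then $\|E_f-E_g\|_F\le C\zeta\,d(f-g)$.*

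*(iii) If $N\ge m^2$, the parts of $G(f)$ and $\Lambda_f$ with $|t-s|>N$ have Frobenius norm at most $C\zeta$.*

**Proof:** Lemma 4.1 with $\phi=1$ shows that $\|L(\psi)-G(\psi)\|_F\le C\zeta$ for real $\psi$.

(i) Taking $\phi=\psi=(f-K^{-2}/2)^{1/2}$ gives $G(f)\ge(K^{-2}/2-C\zeta)\,\mathrm{Id}$. Further, $\Gamma=\mathbf L^o\mathbf L^{o\top}$, where $\mathbf L^o$ is built from the $A^o_t$ and $\|\mathbf L^o-\mathbf L(A)\|_F\le K/\sqrt T$. Now take $\phi=\psi=A$.

(ii) Take $\phi=f$ and $\psi=1/f$. Then $G(f)G(1/f)+V(f)V(1/f)^\top$ is within $C\zeta$ of $\mathrm{Id}$ in Frobenius norm. Hence
$$\|E_f-\Lambda_fV(f)V(1/f)^\top\|_F\le C\zeta. \tag{4.3}$$
Counting entries gives $\|V(\phi)\|_F^2\le2\sum_{k\ge1}k\sup_uc_\phi(u,k)^2\le C$ for real $\phi$.

Let $\delta=\|f-g\|_\infty$. The coefficients of $f-g$ and of $1/f-1/g$ are at most $C\min\{\delta,(1+|k|)^{-\sigma}\}$. By the last bound and Schur's test,
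$$\|V(f-g)\|_F+\|V(1/f-1/g)\|_F+\|G(f-g)\|\le C\delta^{1-1/\sigma}.$$
Also $\|\Lambda_f-\Lambda_g\|\le C\|G(f-g)\|$. By (4.2), $\delta^{1-1/\sigma}\le C\zeta\,d(f-g)$, so (ii) follows from (4.3).

(iii) For $G(f)$ and $G(1/f)$, (4.1) gives the bound $C\sqrt T N^{-\sigma}\le Cm^{1-\sigma}$. It remains to approximate each factor of the product in (4.3) by a matrix of bandwidth $N/3$.

For the two factors $V$, truncation costs $CN^{1-\sigma}$ in Frobenius norm. For $\Lambda_f$, first truncate $G(f)$ to bandwidth $m$, at a cost of $Cm^{1-\sigma}$ in operator norm. Then expand the inverse in a Neumann series and stop at the power $\lfloor N/(3m)\rfloor$. This costs a further $Ce^{-cm}$. ■

### 4.2 Quadratic forms of the periodogram

**Lemma 4.3:** *Assume (S1) or (S2). There is a linear map from real $\phi$ to symmetric matrices $D(\phi)$ of bandwidth $N$ such that $x^\top D(\phi)x$ is a linear function of $I_N(x)$ and*
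$$\|G(\phi)-D(\phi)\|_F\le C\rho\,d(\phi).$$

**Proof:** Let $\bar c_i(k)$ be the average of $c_\phi(u,k)$ over $J_i=[(i-1)S/T,\ ((i-1)S+N)/T]$. Put
$$D(\phi)_{ts}=\sum_ih_i(t)h_i(s)\,\bar c_i\big(\min\{|t-s|,N-|t-s|\}\big).$$
The $i$-th term is a symmetric circulant form in the tapered segment. It is therefore a linear combination of the ordinates of that segment. As $D(\phi)$ is symmetric, it suffices to bound $\|L(\phi)-D(\phi)\|_F$.

Let $D^\circ_{ts}=\sum_ih_i(t)h_i(s)\bar c_i(t-s)$ and
$$\omega_{ts}=1-\sum_ih_i(t)h_i(s)=\tfrac12\sum_i(h_i(t)-h_i(s))^2\in[0,1].$$
For each $t$ choose a segment $i(t)$ containing it. With $k=t-s$,
$$L(\phi)_{ts}-D^\circ_{ts}=\sum_ih_i(t)h_i(s)\{c_\phi(t/T,k)-\bar c_i(k)\}+\omega_{ts}\{c_\phi(t/T,k)-\bar c_{i(t)}(k)\}+\omega_{ts}\bar c_{i(t)}(k).$$
For $t\in B_i$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_k\{c_\phi(t/T,k)-\bar c_i(k)\}^2\le\frac NT\int_{J_i}\int_{\mathbb T}|\partial_u\phi|^2.$$
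Each point lies in at most $q$ segments. So the first two terms contribute at most $C(N^2/T)\|\partial_u\phi\|_2^2$ to the squared norm.

Put $w(k)=k$ under (S1) and $w(k)=k^2/N$ under (S2). In both cases $\sum_{t\in B_i}\omega_{t,t\pm k}^2\le Cw(k)$. The third term therefore contributes at most
$$C\sum_i\sum_{k\ge1}w(k)\bar c_i(k)^2\le C\,\frac TN\sum_{k\ge1}w(k)\int_0^1c_\phi(u,k)^2du. \tag{4.4}$$

Segment $i$ contributes to $D(\phi)-D^\circ$ only at lags $N-j$ with $j<N/2$. At such a lag there are $2j$ entries, equal to $h_i(t)h_i(s)\{\bar c_i(j)-\bar c_i(N-j)\}$. Under (S2), one of $t,s$ is within distance $j$ of a zero of $h_i$, so that $h_i(t)h_i(s)\le qj/N$. In both cases the squared taper products add up to at most $Cw(j)\le Cw(N-j)$. Hence (4.4) also bounds $\|D(\phi)-D^\circ\|_F^2$.

Finally, (4.4) is at most $C(T/N)\|\phi\|_2\|\partial_\lambda\phi\|_2$ under (S1), and at most $C(T/N^2)\|\partial_\lambda\phi\|_2^2$ under (S2). Apply (4.2) and $Tm^{-2\sigma}=m^2$. ■

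We write the precision matrix as $\Lambda_f=D(1/f)+H_f$. The remainder $H_f$ need not be small, but it varies slowly with $f$. Lemma 4.3 and Corollary 4.2(ii) give
$$\|H_f-H_g\|_F\le C(\rho+\zeta)(1+m^\sigma\|f-g\|_2),\qquad f,g\in\mathcal F. \tag{4.5}$$

### 4.3 Pilot estimates

Divide $\{1,\dots,T\}$ into consecutive *cells* of length $qS$; the last one may be shorter. Number the cells and colour them modulo 5. Each full cell contains the segment that starts at its first point.

**Lemma 4.4:** *Assume (S1) or (S2), and $m^2\le N\le T/m^2$. For each colour $a$ there is an estimator $\hat f_a\in\mathcal F$, depending only on the ordinates of segments inside cells of that colour, such that under $\mathcal N(0,G(f))$*
$$\mathsf E\|\hat f_a-f\|_2^2\le Cm^{-2\sigma},\qquad f\in\mathcal F.$$

**Proof:** Use the first segment of each full cell of colour $a$. Let $n=\lceil m\rceil$, and let $\oplus$ denote cyclic addition within $B_i$. For $0\le k\le n$ put
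$$\hat c_i(k)=\frac{\sum_{t\in B_i}h_i(t)h_i(t\oplus k)X_tX_{t\oplus k}}{\sum_{t,\,t+k\in B_i}h_i(t)h_i(t+k)}.$$
The numerator is an inverse Fourier transform of the ordinates. The denominator is at least $cN$, since $n\ll N$. Separating the $k$ terms that wrap around gives
$$\Big|\mathsf E\hat c_i(k)-\int c_f(u,k)\,\mu_{ik}(du)\Big|\le CkN^{-1-\sigma},$$
where $\mu_{ik}$ is a known probability measure on $B_i/T$ with atoms at most $C/N$.

Split $[0,1]$ into $n$ equal intervals, and let $J$ be one of them. It contains $\nu\asymp T/(nN)\to\infty$ of the chosen segments, equally spaced. Fit a polynomial $\hat p_k$ of degree less than $\sigma$ by minimizing $\sum_i(\hat c_i(k)-\int p\,d\mu_{ik})^2$ over these segments.

After rescaling $J$ to $[0,1]$, the normalized Gram matrix of the monomials tends to the Hilbert matrix, uniformly in $J$ and $k$. Therefore $\hat p_k(u)=\nu^{-1}\sum_iw_{ik}(u)\hat c_i(k)$ on $J$, with $|w_{ik}|\le C$. These weights return $p(u)$ when applied to the numbers $\int p\,d\mu_{ik}$.

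Let $r$ be the remainder of the Taylor expansion of $f$ in $u$ on $J$, so that $|r|\le Cn^{-\sigma}$. The squared bias of $\hat p_k(u)$ is at most
$$C\Big\{c_r(u,k)^2+\frac1{\nu N}\sum_i\sum_{t\in B_i}c_r(t/T,k)^2+k^2N^{-2-2\sigma}\Big\}.$$
By Bessel's inequality and $N\ge m^2$, its sum over $k\le n$ is at most $Cn^{-2\sigma}$. By (2.3), each variance is at most $C/(\nu N)\le Cn/T$.

With (4.1), the estimator $\sum_{|k|\le n}\hat p_{|k|}(u)e^{-2\pi ik\lambda}$ has risk at most $C(n^{-2\sigma}+n^2/T)\le Cm^{-2\sigma}$. Let $\hat f_a$ be its $L_2$-projection onto $\mathcal F$. ■

### 4.4 Reconstructing the series

Given $I_N$, the law $\mathcal N(0,G(f))$ depends on $f$ only through $H_f$. We replace each part of $H_f$ by an estimate computed from cells far from that part.

**Proposition 4.5:** *If $\sigma>1$ and (S1) or (S2) holds, then $\eta(I_N)\le C(\rho+\zeta)$.*

**Proof:** Put $\varepsilon=\rho+\zeta$. We may assume that $\varepsilon$ is below a small constant, and then $m^2\le N\le T/m^2$. By (2.1), (2.2) and Corollary 4.2(i), it suffices to treat the laws $P_f=\mathcal N(0,G)$, where $G=G(f)$.

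a) *The kernel.* Regard $H_f$ as a block matrix with respect to the cells. Let $H_f^a$ consist of the blocks $(j,j)$, $(j,j+1)$ and $(j+1,j)$ with $j\equiv a\pmod5$. Then $H_f=\sum_{a=0}^4H^a_f+H_f^*$, and $\|H_f^*\|_F\le C\zeta$ by Corollary 4.2(iii). Put
$$b(x)=\exp\Big(-\frac12\sum_{a=0}^4x^\top H^a_{\hat f_{a+3}(x)}\,x\Big).$$
Since $\sum_ih_i^2=1$, the norm $|x|$ is a function of $I_N$. So the fibres of $I_N$ are compact, and $b$ is positive and continuous on each of them. Let $\kappa$ be the conditional law of $P_0$ given $I_N$, reweighted by $b$ and normalized. It does not depend on $f$.

b) *A measure that $\kappa$ reconstructs exactly.* Put $R_a=H^a_{\hat f_{a+3}}-H_f^a$ and
$$W_a=\tfrac12(x^\top R_ax-\operatorname{tr}R_aG),\qquad W_*=-\tfrac12(x^\top H_f^*x-\operatorname{tr}H_f^*G),\qquad W=W_*+\sum_aW_a.$$
For a small constant $c_0$ let $\Omega_a=\{\|R_a\|_F\le c_0\}$ and $\Omega=\bigcap_a\Omega_a$. By (4.5) and Lemma 4.4,
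$$\mathsf E\|R_a\|_F^2\le C\varepsilon^2,\qquad P_f(\Omega^c)\le C\varepsilon^2.$$
Define $dQ_f=\mathbb 1_\Omega e^{-W}dP_f$. The traces, the indicator and $x^\top D(1/f)x$ are functions of $f$ and $I_N$. So the Lebesgue density of $Q_f$ is $b(x)$ times a function of $f$ and $I_N(x)$. It follows that $\kappa Q_f^{I_N}=Q_f$.

c) *The distance from $P_f$ to $Q_f$.* Fix $a$. Let $\mathcal U$ be the union of the cells of colours $a$ and $a+1$, and $\mathcal S$ the union of those of colour $a+3$. The matrix $R_a$ is supported on $\mathcal U\times\mathcal U$ and is a function of $X_{\mathcal S}$. The two sets are more than $N$ apart.

Write $X_{\mathcal U}=\mu+Z$, where $\mu=\mathsf E[X_{\mathcal U}|X_{\mathcal S}]$ and $Z$ is independent of $X_{\mathcal S}$. By Corollary 4.2,
$$\mathsf E|\mu|^2=\operatorname{tr}(G_{\mathcal{US}}G_{\mathcal{SS}}^{-1}G_{\mathcal{SU}})\le C\zeta^2.$$
As $\mu$ is Gaussian, also $\mathsf E|\mu|^4\le C\zeta^4$ and $\mathsf Ee^{|\mu|^2}\le2$. Now
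$$W_a=\tfrac12\big(Z^\top R_aZ-\operatorname{tr}(R_a\operatorname{Cov}Z)\big)+\mu^\top R_aZ+\tfrac12\big(\mu^\top R_a\mu-\operatorname{tr}(R_a\operatorname{Cov}\mu)\big).$$
Apply (2.3) conditionally on $X_{\mathcal S}$. If $c_0$ is small, then $\mathsf E[e^{\pm12W_a}|X_{\mathcal S}]\le Ce^{|\mu|^2}$ on $\Omega_a$. We obtain
$$\mathsf E\,\mathbb 1_{\Omega_a}W_a^2\le C\varepsilon^2,\qquad\mathsf E\,\mathbb 1_{\Omega_a}e^{12|W_a|}\le C.$$
The same bounds hold for $W_*$, directly by (2.3). Hölder's inequality with six factors gives $\mathsf E\,\mathbb 1_\Omega e^{2|W|}\le C$. Hence
$$\|P_f-Q_f\|\le P_f(\Omega^c)+\mathsf E\,\mathbb 1_\Omega|W|e^{|W|}\le C\varepsilon,$$
and (2.1) completes the proof. ■

### 4.5 What disjoint segments lose

Let $S=N$, so that $T=MN$. Number the points of a segment $s=0,\dots,N-1$. By *reflection* we mean one of the maps $s\mapsto N-1-s$ and $s\mapsto-s\bmod N$, fixed throughout. A statistic is *segmentwise symmetric* if it is unchanged when any single segment is reflected or multiplied by $-1$.

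The array $I_N$ is segmentwise symmetric under (S1) and (S3). So are the periodograms, at all frequencies, formed with any collection of symmetric tapers. The second reflection covers the convention of [11], with weights $h(s/N)$, $h(0)=0$ and $h(u)=h(1-u)$.

**Proposition 4.6:** *For every $\sigma>0$ and every segmentwise symmetric statistic $Y$, we have $\eta(Y)\ge c\min\{1,\rho_1\}$.*

**Proof:** Let $n$ be the largest integer not exceeding $m$ for which
$$\varrho^2:=n^3/N+n^4/M^2\le1.$$
Then $n\to\infty$, $n^3\le N$, $n^2\le M$ and $\varrho\ge c\min\{1,\rho_1\}$. We shall choose a large constant $\beta$ and then a small constant $\alpha$. Until the last step, $c$ and $C$ do not depend on them.

a) *A prior.* Fix a $C^\infty$ function $\psi$, supported in $[\frac18,\frac78]$, with $0\le\psi\le1$ and $\psi(v)=v$ on $[\frac14,\frac34]$. For $\theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^n)^n$ put
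$$\phi_\theta(u,\lambda)=b\sum_{p=1}^n\psi(nu-p+1)\,g_p(\lambda),\qquad g_p(\lambda)=2\sum_{k=n+1}^{2n}\theta_{pk}\cos2\pi k\lambda,\qquad b^2=\frac{\alpha n}T.$$
Let $\gamma$ be the standard Gaussian law of $\theta$. Let $\Pi$ be $\gamma$ conditioned on $\mathcal C=\{\max_p\|g_p\|_\infty\le\beta\sqrt n\}$.

By Bernstein's inequality, $\|g_p\|_\infty$ is at most twice the maximum of $|g_p|$ over $13n$ equally spaced points. Šidák's inequality [12] states that the probability of an intersection of symmetric slabs under a centred Gaussian law is at least the product of their probabilities. Thus
$$\log\frac1{\gamma(\mathcal C)}\le\delta(\beta)n^2,\qquad\delta(\beta)=-13\log\mathsf P(|\mathcal N(0,1)|\le\beta/4), \tag{4.6}$$
and $\delta(\beta)\to0$ as $\beta\to\infty$.

Let $\theta\in\mathcal C$ and $a=\beta\sqrt\alpha\,n/\sqrt T$. Then $\|\phi_\theta\|_{C^\sigma}\le Can^\sigma\le C\beta\sqrt\alpha$. For small $\alpha$, the transfer function $A=1-\phi_\theta/2$, with $A^o_t=A(t/T,\cdot)$, therefore defines a law in $\mathcal P$.

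Put $L=L(\phi_\theta)$ and $G_\theta=G(\phi_\theta)$. Since $n^2\ll T$, we have $V(\phi_\theta)=0$, and $L$ is block diagonal with one block for each $p$. Each block is a diagonal matrix times a Toeplitz matrix, so $\|L\|\le a$ and $\|L\|_F\le a\sqrt T$.

The covariance matrix of our law is $\mathrm{Id}-G_\theta+LL^\top/4$. Its Frobenius distance from $\Sigma_\theta=(\mathrm{Id}+G_\theta)^{-1}$ is at most $Ca^2\sqrt T$. This is $o(\varrho)$, because $n^4/T\le\varrho^2n/M$. By (2.1) and (2.2), we may work with $P_\theta=\mathcal N(0,\Sigma_\theta)$.

b) *Involutions.* Call a segment *active* if its index is even and it lies, with both neighbours, in a region $nu-p+1\in[\frac14,\frac34]$. For each $p$ there are at least $cM/n$ active segments.

If $n\ge Nn^2/M^2$, let $\tau_i$ change the sign of segment $i$. Otherwise let it reflect segment $i$. Put $\Delta_i=G_\theta-\tau_iG_\theta\tau_i$. For every $\theta$ and every active $i$ belonging to $p$, we claim that
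$$\|\Delta_i\|_F^2\asymp b^2|\theta_p|^2\Big(n+\frac{Nn^2}{M^2}\Big)=\frac{\alpha\varrho^2|\theta_p|^2}{nM}. \tag{4.7}$$
Indeed, near segment $i$,
$$(G_\theta)_{t,t+k}=b\,\theta_{pk}\{n(t+k/2)/T-p+1\},\qquad n<k\le2n,$$
and all other lags vanish. The entries with exactly one index in the segment have squared norm of order $b^2|\theta_p|^2n$. This proves (4.7) for sign changes.

A reflection about $t_0$ preserves the lag of a pair inside the segment and changes its entry by $2b\theta_{pk}n(t+k/2-t_0)/T$. The squares of these changes add up to order $b^2|\theta_p|^2n^2N^3/T^2$. All other entries, including those involving the fixed point $s=0$ of the second reflection, contribute at most $Cb^2|\theta_p|^2n$. This proves (4.7) for reflections.

Let $v(\theta,x)$ be the vector with coordinates $v_i=-\frac14x^\top\Delta_ix$, for active $i$. It is linear in $\theta$. As $4n\le N$, different $v_i$ involve disjoint sets of coordinates of $x$.

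Since $\tau_i\Delta_i\tau_i=-\Delta_i$, the resolvent identity gives, for $\theta\in\mathcal C$,
$$|\operatorname{tr}\Delta_i\Sigma_\theta|=\tfrac12|\operatorname{tr}\Delta_i(\Sigma_\theta-\tau_i\Sigma_\theta\tau_i)|\le C\|\Delta_i\|_F^2.$$
Also $|\theta_p|^2\le\beta^2n$ on $\mathcal C$. With (2.3) and (4.7), for $\beta^2\alpha\le1$,
$$\mathsf E_\theta|v(\theta,X)|^2\le C\beta^2\alpha. \tag{4.8}$$

c) *Conditional laws on an orbit.* Let $\mathcal O$ be the orbit of $X$ under the active involutions. Almost surely it is a copy of a cube $\{\pm1\}^\ell$, where $\epsilon_i=-1$ means that $\tau_i$ is applied to $X$. Under $P_\theta(\cdot|\mathcal O)$, the density with respect to the uniform law on the cube is
$$p_v(\epsilon)=\prod_i\frac{e^{\epsilon_iv_i}}{\cosh v_i},\qquad v=v(\theta,X).$$
We claim that
$$\|p_v-p_{v'}\|_1\ge c|v-v'|\qquad\text{if }|v|,|v'|\le1. \tag{4.9}$$
Bessel's inequality gives $\|p_v-p_{v'}\|_2\ge|\tanh v-\tanh v'|\ge c|v-v'|$. Differentiating along the line from $v$ to $v'$, and using $\|p_v\|_8\le C$ and Khintchine's inequality, gives $\|p_v-p_{v'}\|_4\le C|v-v'|$. Now (4.9) follows from $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$.

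Let $\kappa$ be a reconstruction from $Y$. The law $Q_\theta=\kappa P_\theta^Y$ has a density with respect to $Q_0$ that is a function of $Y$, hence of $\mathcal O$. So all $Q_\theta$ have a common conditional law $\kappa'$ given $\mathcal O$. By (2.1),
$$\mathsf E_\theta\|P_\theta(\cdot|\mathcal O)-\kappa'(\cdot|\mathcal O)\|\le2\|P_\theta-\kappa P_\theta^Y\|.$$
Draw $\theta\sim\Pi$, then $X\sim P_\theta$, and then $\theta'$ from the posterior given $\mathcal O$. Call the joint law $\mathbb P$. The pairs $(\theta,\mathcal O)$ and $(\theta',\mathcal O)$ have the same law, so
$$\mathsf E\|P_\theta(\cdot|\mathcal O)-P_{\theta'}(\cdot|\mathcal O)\|\le4\int\|P_\theta-\kappa P_\theta^Y\|\,\Pi(d\theta). \tag{4.10}$$

d) *The two draws are separated.* Let $\mathbb P'$ be the law under which $\theta\sim\gamma$ and $X\sim P_0$ are independent, and $\theta'$ is generated from $X$ as before. Put $z=n^2/(\alpha\varrho^2)$. For fixed $x$, the Gaussian integral $\int e^{-z|v(\theta-\theta',x)|^2}\gamma(d\theta)$ is largest at $\theta'=0$. Hence
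$$\mathsf E'e^{-z|v(\theta-\theta',X)|^2}\le\mathsf E'e^{-z|v(\theta,X)|^2}. \tag{4.11}$$

Given $\theta$, the $v_i$ are independent centred Gaussian quadratic forms under $\mathbb P'$. Each has variance $\|\Delta_i\|_F^2/8$ and kurtosis at most 15. By the Paley–Zygmund inequality, $v_i^2$ is at least half its mean with probability at least $1/60$.

If $|\theta_p|^2\ge n/2$, then (4.7) and $n^2\le M$ give $\mathsf E'[e^{-zv_i^2}|\theta]\le e^{-cn^2/M}$ for each active $i$ belonging to $p$. The product over these $i$ is at most $e^{-cn}$. Also $\gamma(|\theta_p|^2<n/2)\le e^{-cn}$. By independence over $p$, (4.11) is at most $(2e^{-cn})^n\le e^{-2c_1n^2}$, where $c_1>0$ does not depend on $\alpha$ or $\beta$.

By Markov's inequality, the event
$$\mathcal B=\{|v(\theta-\theta',X)|^2\le c_1\alpha\varrho^2\}$$
has $\mathbb P'(\mathcal B)\le e^{-c_1n^2}$. By (4.6) and $\|G_\theta\|_F^2\le a^2T$, the Kullback–Leibler divergence of $\mathbb P$ from $\mathbb P'$ is at most $(\delta(\beta)+C\beta^2\alpha)n^2$. Fano's inequality for a single event gives
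$$\mathbb P(\mathcal B)\le\frac{(\delta(\beta)+C\beta^2\alpha)n^2+\log2}{c_1n^2}\le\frac14,$$
if $\beta$ is large and then $\alpha$ is small.

e) *Conclusion.* The norm $|v(\theta,X)|$ depends on $X$ only through $\mathcal O$. So (4.8) shows, for small $\alpha$, that each of $|v(\theta,X)|$ and $|v(\theta',X)|$ exceeds 1 with probability at most $1/8$. With probability at least $1/2$, both are at most 1 and $\mathcal B$ fails. By (4.9), the left side of (4.10) is at least $c\sqrt\alpha\,\varrho$. ■

On disjoint segments a taper inflates the variance of linear functionals of the periodogram ([11], Theorem 4.3). For the Hanning taper, no non-linear use of the ordinates removes the loss completely.

**Proposition 4.7:** *Assume (S3), and let $P_1=\mathcal N(0,(1+T^{-1/2})\mathrm{Id})$. Every Markov kernel $\kappa$, whether a reconstruction or not, satisfies $\max_{j=0,1}\|P_j-\kappa P_j^{I_N}\|\ge c$.*

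**Proof:** Let $F_j$ be the untapered discrete Fourier transform of a segment. Its tapered ordinates are proportional to $|Z_j|^2$, where $Z_j=2F_j-F_{j-1}-F_{j+1}$. For white noise the $F_j$ with $0<j<N/2$ are independent complex normal variables. Over all segments, form at least $cT$ disjoint groups of seven consecutive ones.

Label one group $F_1,\dots,F_7$, and put
$$U=(F_1,F_2,F_6,F_7,|Z_2|^2,\dots,|Z_6|^2),\qquad\mathcal E=|F_3|^2+|F_4|^2+|F_5|^2.$$
The variables $F_3,F_4,F_5$ enter no other ordinates, apart from the copies at mirrored frequencies. So $I_N$ is a function of the vectors $U$ and of the Fourier coefficients outside the groups.

The polynomial map $(F_1,\dots,F_7)\mapsto(U,\mathcal E)$ of $\mathbb R^{14}$ has a Jacobian that is not identically zero. To see this, take $(F_3,F_4,F_5)=(0,1,0)$. Choose the outer four values so that $Z_2=1$ and $Z_3=Z_5=Z_6=i$. Perturb $F_j$ by $x_j+iy_j$ for $j=3,4,5$. The differentials of $|Z_2|^2,|Z_4|^2,\mathcal E,|Z_6|^2,|Z_5|^2,|Z_3|^2$ are non-zero multiples of
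$$x_3,\quad2x_4-x_3-x_5,\quad x_4,\quad y_5,\quad2y_5-y_4,\quad2y_3-y_4,$$
which are linearly independent. Hence $(U,\mathcal E)$ has a Lebesgue density, and $\mathcal E$ is not a function of $U$.

The score of the group for the variance parameter is therefore not a function of $U$. Differentiability in quadratic mean passes to any statistic, and the new score is the conditional expectation of the old one (see [10]). So the Fisher information $\mathcal J'$ of $U$ is strictly smaller than the information $\mathcal J$ of the group. Neither number depends on $N$.

The Hellinger affinity between the two hypotheses is $1-\mathcal J/(8T)+o(1/T)$ for the group, and $1-\mathcal J'/(8T)+o(1/T)$ for $U$. Affinities multiply over independent components and do not decrease under Markov kernels. Thus
$$\operatorname{aff}(\kappa P_0^{I_N},\kappa P_1^{I_N})\ge(1+c)\operatorname{aff}(P_0,P_1),\qquad\operatorname{aff}(P_0,P_1)\to e^{-1/16}.$$
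The claim follows from $|\operatorname{aff}(P,Q)-\operatorname{aff}(P',Q)|\le\|P-P'\|^{1/2}$. ■

### 4.6 The resulting conditions for sufficiency

**Theorem 4.8:** *Let $\sigma>0$ and $K>1$, and consider the Gaussian family $\mathcal P_T(\sigma,K)$ of Definition 3.1. Let $N\to\infty$ and $T/N\to\infty$. The following hold for all large $T$.*

*(a) Under (S1),*
$$c\min\{1,\rho_1\}\le\eta(I_N)\le C\min\{1,\rho_1\},\qquad\rho_1^2=\frac{T^{3/(2\sigma+2)}}N+\frac{N^2}{T^{2\sigma/(\sigma+1)}}.$$
*The lower bound holds for every segmentwise symmetric statistic. In particular, $I_N$ is asymptotically sufficient if and only if*
$$T^{3/(2\sigma+2)}\ll N\ll T^{\sigma/(\sigma+1)},$$
*which requires $\sigma>3/2$.*

*(b) Under (S2) with $\sigma>1$, we have $\eta(I_N)\le C(\rho_2+\zeta)$. In particular, $I_N$ is asymptotically sufficient if*
$$T^{1/(\sigma+1)}\ll N\ll T^{\sigma/(\sigma+1)}.$$

*(c) Under (S3), $\eta(I_N)\ge c$.*

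**Proof:** Part (b) is Proposition 4.5. Part (c) follows from Proposition 4.7, since $P_0$ and $P_1$ belong to $\mathcal P$. The lower bound in (a) is Proposition 4.6.

For the upper bound in (a), the inequality $x+y\ge x^{2/3}y^{1/3}$ gives
$$\rho_1^2\ge m^{10/3}T^{-2/3}=m^{-2(2\sigma-3)/3}.$$
If $\sigma\le3/2$, then $\rho_1\ge1$ and there is nothing to prove. If $\sigma>3/2$, then $\zeta\le C\rho_1$, because $\rho_1^2\ge T^{-2/3}$ and $(\sigma-1)^2/\sigma\ge(2\sigma-3)/3$. Now apply Proposition 4.5. ■

**Remark 4.9** The theorem has a Bayesian form. For a prior $\Pi$ on $\mathcal P$, let $\bar\kappa$ be the conditional law of $X$ given $Y$ under the mixture. Then
$$\mathsf E\|\Pi(\cdot|X)-\Pi(\cdot|Y)\|=\int\|P-\bar\kappa P^Y\|\,\Pi(dP).$$
Indeed, both sides are the distance between the joint law of $(P,X)$ and the law that makes them conditionally independent given $Y$. By convexity this is at most $2\eta(Y)$. The proof of Proposition 4.6 bounds it from below for one prior. So under (S1), the largest expected distance between the two posteriors, over all priors, also has exact order (1.1).

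**Remark 4.10** Le Cam's *deficiency* allows kernels that change the periodogram. It is at most $\eta$, and it can be of smaller order (compare [7] and [8]). Our upper bounds and part (c) therefore hold for the deficiency too. We do not claim this for the lower bound in (a). Nor do we claim that the range in (b) is necessary.

## 5 Applications to the choice of segments

### 5.1 Disjoint segments

For $\sigma>3/2$, the two terms of $\rho_1^2$ balance at
$$N\asymp T^{(4\sigma+3)/(6\sigma+6)},\qquad\text{where}\qquad\eta(I_N)\asymp T^{-(2\sigma-3)/(6\sigma+6)}.$$
The exponent of this length increases from $3/5$ to $2/3$ as $\sigma$ runs from $3/2$ to infinity. The untapered segments that best preserve the information are thus always longer than $\sqrt T$.

By comparison, [11] assumes $T^{1/4}\ll N\ll T^{1/2}/\log T$, in order to control the bias of the wavelet coefficients. Under (S1), all these lengths give asymptotic sufficiency if and only if $\sigma\ge5$. If $\sigma\le2$, none of them does, for any segmentwise symmetric statistic.

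### 5.2 The square time–frequency grid

The two-dimensional wavelet transform of [11] requires $M=N$. Being invertible, it does not affect sufficiency, so Theorem 4.8 applies to the full array of empirical coefficients before thresholding. Here $N=\sqrt T$ for disjoint segments, and $N\asymp\sqrt T$ under (S2).

| Segmentation with $M=N$ | Are the coefficients asymptotically sufficient for $\mathcal P_T(\sigma,K)$? |
|---|---|
| (S3) disjoint, Hanning taper | for no $\sigma$ |
| (S1) disjoint, no taper | if and only if $\sigma>2$ |
| (S2) overlapping, $\sum_ih_i^2=1$ | for every $\sigma>1$ |

The design in the last row does not depend on $\sigma$. By Remark 3.2, any fixed positive fraction of overlap is enough.
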